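# A Minty Theorem for Accretive Variational Inclusions in $l_p$, and Its Failure in $L_p[0,1]$ for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which operators have the m-accretive extension required by the resolvent method for variational inclusions. We call an operator *network accretive* if moving finitely many points of its domain along their values never lowers the least energy of a weighted graph attached to them. In a reflexive space $E$, this holds exactly when the operator has an m-accretive extension in some space containing $E$ as a 1-complemented subspace. In $l_p$ $(1<p<\infty)$ and in every finite-dimensional normed space, the extension exists in $E$ itself, so that m-accretive means maximal network accretive. In $L_p$ $(1<p<\infty)$, it exists in $E$ itself if the range of the operator is order bounded. In $L_p[0,1]$ with $2<p<\infty$, we construct an operator with no m-accretive extension although each of its finite parts has one. We apply the positive results to the sensitivity of generalized solutions.

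*2020 Mathematics Subject Classification:* 47H06, 47H09, 49J40, 90C31.

*Key words and phrases:* m-accretive operator, Minty's theorem, resolvent operator, variational inclusion, sensitivity analysis.

## 1. Introduction

Dafermos[7] and Yen[19] studied parametric variational inequalities by turning them into fixed point problems for projections. Replacing projections by resolvents extends this method to variational inclusions, and Jeong[8] used it in $L_p$ $(p\ge2)$ for inclusions governed by an m-accretive operator $M$. Accretivity is an inequality that can be tested on the data. By contrast, m-accretivity assumes that the inclusion $z\in x+M(x)$ is already solvable for every $z$.

In Hilbert space, where all the special cases listed in [8] are set, this assumption is harmless. Minty[14] proved in 1962 that every maximal monotone operator is m-accretive, so every monotone operator has an m-accretive extension. Calvert[4] and Crandall and Liggett[5] showed that this fails in Banach spaces. It fails already in two-dimensional $l_p$ for $1<p<\infty$, $p\neq2$, although it holds for the maximum norm (see also Berens and Hetzelt[3]). Reich[16] studied extensions under range conditions. We know of no earlier intrinsic description of the operators in $l_p$ or $L_p$ that have an m-accretive extension.

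In this paper, we replace the two-point inequality defining accretivity by inequalities indexed by finite weighted graphs. We prove the following.

* In every reflexive space, these inequalities characterize the operators with an m-accretive extension in a superspace that projects contractively onto the given space (Theorem 3.1).
* In a class containing Hilbert spaces, $l_p$ $(1<p<\infty)$ and all finite-dimensional spaces, no superspace is needed. The m-accretive operators are exactly the maximal operators satisfying the inequalities (Theorem 3.2). This contains Minty's theorem.
* In $L_p$ $(1<p<\infty)$, no superspace is needed when the range is order bounded (Theorem 3.4).
* In $L_p[0,1]$ with $2<p<\infty$, a superspace is sometimes needed. In fact, *no* condition on finite subsets of the graph characterizes extendability in this space (Theorem 4.1).

The last result comes from encoding in a resolvent equation a random recursion that cannot be solved without additional randomness. Such recursions go back to Tsirelson[18]; see Yor[20] for discrete time. Our first step, a duality argument for Lipschitz extension, follows Ball[1]; see also Makarychev and Makarychev[13]. We do not decide whether a superspace is ever needed in $L_p[0,1]$ for $1<p<2$.

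## 2. Preliminaries

Let $E$ be a real Banach space and let $1<p<\infty$. An operator is identified with its graph $M\subset E\times E$, assumed nonempty. It is *accretive* if
$$\|x-y\|\le\|x-y+t(u-v)\|,\qquad (x,u),(y,v)\in M,\ t>0.$$
In $L_p$ this is equivalent ([10]) to $\langle u-v,j(x-y)\rangle\ge0$, where $j(f)=|f|^{p-2}f$.

An accretive operator is *m-accretive* if $I+tM$ is onto for every $t>0$. Its resolvents $(I+tM)^{-1}$ are then nonexpansive mappings of $E$, and it has no proper accretive extension. If $T:E\to E$ is nonexpansive and $c>0$, then $c(I-T)$ is m-accretive.

Let $(\Lambda,d)$ be a metric space of parameters and let $P:E\times\Lambda\to2^{E\times E}$. We consider the problem of finding $x\in E$ and $(g,f)\in P(x,\lambda)$ such that
$$0\in M(g)+f.\tag{2.1}$$
With $(g,f)=(s-m(w,\lambda),N(u,v,\lambda))$, this is the problem of [8] in the case where $M$ does not depend on its second and third arguments.

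**Definition 2.1.** A *network* $w$ with $n$ terminals consists of vertices $1,\dots,m$, where $m\ge n$, and weights $w_{ab}=w_{ba}\ge0$. Its energy is the continuous convex function
$$\Phi_w(x_1,\dots,x_n)=\inf_{x_{n+1},\dots,x_m\in E}\ \sum_{a<b}w_{ab}\|x_a-x_b\|^p .$$
An operator $M$ is *network accretive* if
$$\Phi_w(x_1,\dots,x_n)\le\Phi_w(x_1+tu_1,\dots,x_n+tu_n)\tag{2.2}$$
for all networks $w$, all $(x_i,u_i)\in M$ (repetitions allowed) and all $t>0$.

By convexity, an instance of (2.2) that holds for $t=s$ holds for all $t\ge s$. By Zorn's lemma, every network accretive operator lies in a maximal one. Theorem 3.1 shows that in reflexive spaces the notion does not depend on the exponent $p$.

Vertices not connected to a terminal by edges of positive weight may be placed at $0$. With this convention minimizing sequences are bounded, and the infimum is attained when $E$ is reflexive.

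**Special Cases**

I. For $m=n=2$, condition (2.2) is accretivity.

II. Let $E$ be a Hilbert space and $p=2$. Minimizing over one non-isolated free vertex $c$ adds $w_{ac}w_{bc}/\sum_iw_{ic}$ to each remaining weight $w_{ab}$. Hence $\Phi_w$ is a nonnegative combination of the $\|x_a-x_b\|^2$ with $a,b\le n$. Thus network accretive means monotone.

III. Let $E=L_p(\mu)$, and let $x_{n+1},\dots,x_m$ attain the infimum at $x=(x_1,\dots,x_n)$. Freezing these points gives a Fréchet differentiable function that touches the convex function $\Phi_w$ from above at $x$. So $\Phi_w$ is Fréchet differentiable, and (2.2) holds for all $t>0$ if and only if
$$\Phi_w'(x)u=p\sum_{i\le n}\Big\langle u_i,\sum_bw_{ib}\,j(x_i-x_b)\Big\rangle\ge0.\tag{2.3}$$

**Definition 2.2** (Kalton and Werner[9]). The space $E$ has *property $(m_p)$* if
$$\lim_k\|x+h_k\|^p=\|x\|^p+\lim_k\|h_k\|^p$$
whenever $x\in E$, $h_k\rightharpoonup0$ and $\|h_k\|$ converges.

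The space $l_p$, its closed subspaces and all finite-dimensional spaces have $(m_p)$. Hilbert spaces have $(m_2)$.

**Lemma 2.1** (cf. Ball[1]). *Let $E$ be reflexive and let $\Gamma\subset E\times E$ be nonempty. Then $\Gamma$ lies in the graph of a nonexpansive mapping $T:E\to E$ if and only if*
$$\Phi_w(y_1,\dots,y_n)\le\Phi_w(x_1,\dots,x_n)$$
*for all networks $w$ and all $(x_i,y_i)\in\Gamma$.*

*Proof.* For necessity, apply $T$ to all vertices.

Conversely, the two-vertex network shows that $\Gamma$ is the graph of a mapping $T_0$ on a set $D$. Fix $x_1\in D$. Let $\{x_1,\dots,x_m\}\subset E$ be finite, with $x_a\in D$ exactly for $a\le n$. Let $K$ be the set of arrays $(c_{ab})_{a<b}$ for which there exist $y_a\in E$ with $y_a=T_0x_a$ for $a\le n$ and $\|y_a-y_b\|^p\le c_{ab}$.

The set $K$ is convex, is stable under increasing the entries, and is closed by reflexivity. If $(\|x_a-x_b\|^p)\notin K$, strict separation gives weights $w_{ab}\ge0$ such that
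$$\Phi_w(x_1,\dots,x_n)\le\sum_{a<b}w_{ab}\|x_a-x_b\|^p<\Phi_w(T_0x_1,\dots,T_0x_n),$$
a contradiction. So the requirements on $T$ can be met on every finite set. They define closed subsets of the product of the weakly compact balls $B(T_0x_1,\|x-x_1\|)$, $x\in E$. Tychonoff's theorem completes the proof. □

**Lemma 2.2.**

(i) ([6]) *An ultrapower of an $L_p$-space is an $L_p$-space.*

(ii) ([2], [17]) *If $p\neq2$, then $l_p$ has an uncomplemented subspace isomorphic to $l_p$.*

(iii) ([12]) *A reflexive subspace of a Banach space that is a Lipschitz retract is complemented.*

## 3. Existence of m-accretive extensions

We begin by allowing the extension to act in a larger space.

**Theorem 3.1.** *For an operator $M$ in a reflexive space $E$, the following are equivalent.*

(1) *$M$ is network accretive.*

(2) *For each $s>0$ there is a nonexpansive $T_s:E\to E$ with $T_s(x+su)=x$ for all $(x,u)\in M$.*

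(3) *$M$ has an m-accretive extension in a Banach space $\tilde E\supset E$ admitting a linear contractive projection onto $E$.*

*If $E$ is an $L_p$-space, then $\tilde E$ can be taken to be an $L_p$-space.*

*Proof.* Lemma 2.1 gives (1)⇔(2). If (3) holds with extension $\tilde M$ and projection $Q$, then $T_s=Q(I+s\tilde M)^{-1}|_E$ satisfies (2).

Assume (2). The operators $A_k=k(I-T_{1/k})$ are m-accretive, and $A_k(x+u/k)=u$ for $(x,u)\in M$. Let $\tilde E$ be the ultrapower of $E$ along a free ultrafilter on $\mathbb N$. The weak limit along this ultrafilter is a contractive projection onto $E$.

Let $\tilde M$ consist of the classes of all pairs of bounded sequences $((x_k),(A_kx_k))$. It is accretive and contains $M$. Fix $(x^0,u^0)\in M$. If $(z_k)$ is bounded and $x_k=(I+tA_k)^{-1}z_k$, then
$$\|x_k-x^0-u^0/k\|\le\|z_k-x^0-u^0/k-tu^0\|.$$
Thus $(x_k)$ and $(A_kx_k)$ are bounded, and $I+t\tilde M$ is onto. The last assertion follows from Lemma 2.2(i). □

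**Theorem 3.2.** *Let $E$ be reflexive with property $(m_p)$. Then*

(1) *an operator has an m-accretive extension in $E$ if and only if it is network accretive;*

(2) *an operator is m-accretive if and only if it is maximal network accretive.*

*Proof.* An m-accretive operator is network accretive by Theorem 3.1, and it has no proper accretive extension. It remains to show that a maximal network accretive operator $M$ is m-accretive. Positive multiples of $M$ are also maximal network accretive, so it suffices to prove that $I+M$ is onto.

Fix $z\in E$ and $(x^0,u^0)\in M$. For $0<s<1$, let $y_s$ be the fixed point of the contraction $y\mapsto T_s((1-s)y+sz)$. Comparison with $x^0=T_s(x^0+su^0)$ gives $\|y_s-x^0\|\le\|z-x^0-u^0\|$.

Consider a network whose terminals are divided into two groups. Assign pairs $(x_i,u_i)\in M$ to the first group. Write $\Phi(x,y)$ for the energy when the first group is at $x=(x_i)$ and every terminal of the second is at $y$. Since $T_s(y_s+s(z-y_s))=y_s$, Lemma 2.1 and convexity give
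$$\Phi(x,y_s)\le\Phi\big(x+tu,\ y_s+t(z-y_s)\big),\qquad t\ge s.\tag{3.1}$$

Let $\kappa$ be the energy of the same network in $\mathbb R$, with the first group at $0$ and the second at $1$. We claim that, for arbitrary $x$ and $y$,
$$h_k\rightharpoonup0,\quad\|h_k\|\to\varrho\quad\Longrightarrow\quad\Phi(x,y+h_k)\to\Phi(x,y)+\kappa\varrho^p.\tag{3.2}$$

For the upper bound, use the configurations $x_a+\vartheta_ah_k$, where $(x_a)$ is optimal for $\Phi(x,y)$ and $(\vartheta_a)$ is optimal for $\kappa$, and apply $(m_p)$.

For the lower bound, take bounded optimal configurations $(x_a^k)$ along a subsequence realizing the lower limit. Passing to a further subsequence, write $x_a^k=x_a+h_a^k$, where $h_a^k\rightharpoonup0$, $\|h_a^k\|\to\vartheta_a$, and all $\|h_a^k-h_b^k\|$ converge. By $(m_p)$ and the triangle inequality, the limiting energy is at least
$$\sum_{a<b}w_{ab}\|x_a-x_b\|^p+\sum_{a<b}w_{ab}|\vartheta_a-\vartheta_b|^p\ \ge\ \Phi(x,y)+\kappa\varrho^p,$$
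because $\vartheta_a$ equals $0$ on the first group and $\varrho$ on the second. This proves (3.2).

Now choose $s_k\to0$, independently of the network, so that $y_{s_k}\rightharpoonup y$ and $\|y_{s_k}-y\|\to\varrho$. Applying (3.2) to both sides of (3.1), we obtain for $0<t<1$
$$\Phi(x,y)+\kappa\varrho^p\le\Phi\big(x+tu,\ y+t(z-y)\big)+\kappa(1-t)^p\varrho^p .$$
Hence $M\cup\{(y,z-y)\}$ is network accretive. By maximality, $z\in y+M(y)$. □

By Special Case II, Theorem 3.2 contains Minty's theorem. Condition (2.3) involves finitely many points and is linear in $u$, which gives the following consequence.

**Corollary 3.3.** *An operator in $l_p$ has an m-accretive extension if and only if each of its finite subsets has one. The sum of two m-accretive operators in $l_p$ whose domains intersect always has an m-accretive extension.*

**Theorem 3.4.** *Let $M$ be network accretive in $E=L_p(\mu)$. Suppose there is $h\in E$ such that $|u|\le h$ for all $(x,u)\in M$, as is the case when $M$ is finite. Then $M$ has an m-accretive extension in $E$.*

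*Proof.* We first modify $T_s$, for $0<s\le1$, so that it moves points by $O(s)$. Let $B(v)=s(h\operatorname{Sign}v+v)$ pointwise, where $\operatorname{Sign}0=[-1,1]$. The mapping $(I+B)^{-1}$ is $(1+s)^{-1}$-Lipschitz. So for each $f\in E$ there is a unique $v$ with $v=(I+B)^{-1}(f-T_s(f-v))$. Equivalently,
$$g:=f-v-T_s(f-v)\in B(v).$$
Put $T_s'f=f-g$. If $f=x+su$ with $(x,u)\in M$, then $v=0$ and $T_s'f=x$.

Let $\Delta$ denote differences between two choices of $f$, and put $a=\Delta f-\Delta v$. Then $\|a-\Delta g\|\le\|a\|$, and $\Delta g\,\Delta v\ge0$ pointwise. By convexity,
$$|a+\Delta v|^p-|a+\Delta v-\Delta g|^p\ge|a|^p-|a-\Delta g|^p .$$
Integrating shows that $T_s'$ is nonexpansive.

Fix $(x^0,u^0)\in M$ and put $f^0=x^0+su^0$. We have
$$(1+s)(f-v-f^0)=T_s(f-v)-T_sf^0+s(f-f^0)+(g-sv)-su^0 .$$
Since $|g-sv|\le sh$, it follows that $\|f-v-f^0\|\le\|f-f^0\|+2\|h\|$. Therefore
$$\|f-T_s'f\|\le s\|v\|+s\|h\|\le Cs(1+\|f\|),$$
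with $C$ independent of $s$.

Let $Af$ be the weak limit of $k(f-T'_{1/k}f)$ along a fixed free ultrafilter. Then $A$ is everywhere defined and bounded on bounded sets. We claim that $M\cup A$ is network accretive. Given pairs $(x_i,u_i)\in M\cup A$, put $f_i^k=x_i+u_i/k$ if the pair is in $M$, and $f_i^k=x_i$ otherwise. Both $f_i^k$ and $T'_{1/k}f_i^k$ equal $x_i+O(1/k)$. By Lemma 2.1 and Fréchet differentiability,
$$0\le k\big(\Phi_w(f^k)-\Phi_w(T'_{1/k}f^k)\big)=\Phi_w'(x)\big[k(f^k-T'_{1/k}f^k)\big]+o(1).$$
The limit along the ultrafilter is (2.3), which proves the claim.

Let $M'\supset M\cup A$ be maximal network accretive. For $z\in E$, construct the bounded family $(y_s)$ satisfying (3.1) for $M'$; that construction did not use $(m_p)$. Given $s'\le s$, put
$$x=\tfrac12(y_s+y_{s'}),\qquad d=\tfrac12(y_s-y_{s'}),\qquad q=z-x-Ax.$$
Apply (3.1), for both $y_s$ and $y_{s'}$, to the two-vertex network and the pair $(x,Ax)$, with $t=s$. This gives
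$$2\|d\|\le\|(1-s)d+sq\|+\|(1-s)d-sq\|.$$
Here $q$ stays bounded. By uniform smoothness, the right side is $2(1-s)\|d\|+o(s)$, uniformly while $\|d\|$ stays away from $0$. Thus $(y_s)$ is Cauchy as $s\to0$. Let $y$ be its limit. By (3.1) and maximality, $(y,z-y)\in M'$. The same argument applies to positive multiples of $M'$, so $M'$ is m-accretive. □

Networks with arbitrarily many terminals are needed.

**Proposition 3.5.** *Let $p\ne2$ and $n\ge2$. There is a finite operator in $l_p$ with no m-accretive extension, although each of its subsets with at most $n$ elements has one.*

*Proof.* By Lemma 2.2(ii), choose an uncomplemented subspace $Y\subset l_p$ and an isomorphism $F$ of $Y$ onto $l_p$ with $\|F\|\le1/(6n)$. Let
$$M=\{(y/2+Fy,\ y/2-Fy):y\in Y\}.$$
If $M$ were network accretive, $F^{-1}(T_1-I/2)$ would be a Lipschitz retraction onto $Y$, contrary to Lemma 2.2(iii). So some finite subset of $M$ is not network accretive.

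On the other hand, the restriction of $F$ to $n$ points has a $1/6$-Lipschitz extension $F_1:l_p\to l_p$. To obtain it, extend each scalar coordinate with respect to an Auerbach basis of the span of the values. Then $y\mapsto y/2+F_1y$ is a bijection with a 3-Lipschitz inverse $U$. The operator $I-2F_1U$ is m-accretive and contains the corresponding $n$ pairs. □

## 4. Nonexistence of m-accretive extensions in $L_p[0,1]$

We now show that order boundedness cannot be dropped from Theorem 3.4. Throughout this section $2<p<\infty$.

**Theorem 4.1.** *There exist a densely defined single-valued operator $M$ in $E=L_p[0,1]$ and a point $z\in E$ such that*

(1) *every finite subset of $M$ has an m-accretive extension in $E$;*

(2) *there is no $y\in E$ for which $M\cup\{(y,z-y)\}$ is accretive.*

*In particular, $M$ is network accretive and has no m-accretive extension in $E$.*

The operator will be differentiation on a chain of intervals, coupled by nonlinear boundary conditions. We need three lemmas. The first gives an unsolvable recursion. The second gives nonexpansive couplings that encode it. The third will force every accretive extension to obey the boundary conditions.

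For $n\ge1$, give $\Omega_n=\{0,1\}\times\{1,\dots,2^{n+3}\}$ the uniform probability, and write $\omega_n=(e_n,i_n)$ for its points. Put $\Omega^n=\prod_{k\ge n}\Omega_k$. Choose disjoint nonempty open intervals $J_{n,i}\subset(1/4,3/4)$, $1\le i\le2^{n+3}$. Let $\phi_n((e,i),\cdot):\mathbb R\to[0,1]$ be smooth, equal to $e$ to the left of $J_{n,i}$, and equal to $1-e$ to its right.

**Lemma 4.2.** *There are no measurable functions $X_n:\Omega^n\to\mathbb R$, $n\ge2$, such that*
$$|X_n-\phi_n(\omega_n,X_{n+1})|\le1/4\quad\text{a.s. for all }n\ge2.$$

*Proof.* Suppose there are, and put $Z_n=\phi_n(\omega_n,X_{n+1})$. Let $V$ be the event that, for all $n\ge2$, the stated inequality holds and $X_{n+1}\notin J_{n,i_n}$. Since $i_n$ is independent of $X_{n+1}$, the probability of $V$ is at least $7/8$.

On $V$, each $Z_n$ is $0$ or $1$. If $Z_{n+1}=0$, then $X_{n+1}\le1/4$ and $Z_n=e_n$. If $Z_{n+1}=1$, then $X_{n+1}\ge3/4$ and $Z_n=1-e_n$. Hence on $V$
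$$Z_2\equiv e_2+\dots+e_n+Z_{n+1}\pmod 2 .$$
Let $\pi_n$ be the measure preserving transformation that flips $e_n$. It leaves $Z_{n+1}$ unchanged, so $|Z_2\circ\pi_n-Z_2|=1$ on $V\cap\pi_n^{-1}V$. This set has probability at least $3/4$. But $\|Z_2\circ\pi_n-Z_2\|_1\to0$, since functions of finitely many coordinates are dense in $L_1$. This is a contradiction. □

**Lemma 4.3.** *Let $\Omega$ be a finite probability space, $0<\theta<1$ and $\varepsilon=\frac12(1-\theta)^{1/p}$. Let $r:\Omega\times\mathbb R\to[0,\theta]$ be $C^1$ in its second variable $l$, with $|\partial_lr|\le\varepsilon(1-\theta)/2$. Define $G(0,0)=0$ and otherwise*
$$G(a,b)=\big(r(\cdot,\log c)\,a,\ c\big),\qquad c=\big(|b|^p+\varepsilon^p\|a\|^p\big)^{1/p}.$$
*Then $G$ is nonexpansive on $L_p(\Omega)\oplus_p\mathbb R$.*

*Proof.* The mapping is continuous, and is $C^1$ away from the origin. It suffices to bound its derivative in a direction $(h,k)$. Put
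$$\sigma=\varepsilon\|a\|/c\in[0,1],\qquad Q=|k|^p+(1-\theta)\|h\|^p.$$
The derivative $\dot c$ of $c$ satisfies
$$|\dot c|\le(1-\sigma^p)^{(p-1)/p}|k|+\tfrac12\sigma^{p-1}\cdot2\varepsilon\|h\|.$$
By Hölder's inequality,
$$|\dot c|^p\le(1-\sigma^p/2)^{p-1}Q\le(1-\sigma^p/2)\,Q.$$
The derivative of the first component has norm at most $\theta\|h\|+(1-\theta)\sigma|\dot c|/2$. By convexity, its $p$-th power is at most $\theta\|h\|^p+\sigma^pQ/2$. The two bounds add up to $\theta\|h\|^p+Q=\|h\|^p+|k|^p$. □

Put $\psi(a,t)=\frac12(|t+a|^p+|t-a|^p)$. Since $p>2$,
$$\psi(a,t)\ge(a^2+t^2)^{p/2}\ge|t|^p+\max\{|a|^p,\ |t|^{p-2}a^2\}.\tag{4.1}$$
For a function $f$ on a product space with last factor $[0,1]$, let $\bar f$ denote its integral over that factor.

**Lemma 4.4.** *Let $\Theta$ be a finite set with a finite measure $\nu$ of full support. Let $G:L_p(\Theta)\to L_p(\Theta)$ be $\vartheta$-Lipschitz, where $0<\vartheta<1$, with $G0=0$. Then there exist unit vectors $\xi,\eta\in L_p[0,1]$, with $\eta\ne0$ a.e., and a nonexpansive mapping $\hat G$ of $L_p(\Theta\times[0,1])$ such that*
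$$\hat G0=0,\qquad\overline{\hat Gf}=G\bar f,\qquad\hat G(f+t\xi)=\hat Gf+t\eta\quad(t\in\mathbb R).$$

*Proof.* Let $\xi=1_{[0,1/2)}-1_{[1/2,1]}$. Let $\eta$ be a nowhere vanishing unit vector with symmetric distribution, to be chosen below. For $i\in\Theta$ put $c_i(f)=\int_0^1f(i,\cdot)\,\xi$, and let $c(f)$ be the $\nu$-average of these numbers. Define
$$\hat Gf=G\bar f+c(f)\eta .$$
Only nonexpansiveness needs proof. Given $f_1,f_2$, write $f=f_1-f_2$, $a=\bar f$, $c_i=c_i(f)$, $c=c(f)$ and $b=G\bar f_1-G\bar f_2$. Thus $\|b\|\le\vartheta\|a\|$. Fix $\gamma\in(\vartheta^p,1)$. We claim that, for some $\kappa>0$ independent of $f$,
$$\|f\|^p\ge\int_\Theta\psi(a_i,c_i)\,d\nu\ge\nu(\Theta)|c|^p+\gamma\|a\|^p+\kappa|c|^{p-2}\|a\|^2.\tag{4.2}$$

The first inequality is Jensen's inequality on the two halves of $[0,1]$. For the second, suppose first that $|c_i|\ge|c|/2$ for all $i$. By (4.1),
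$$\psi(a_i,c_i)\ge|c_i|^p+\gamma|a_i|^p+(1-\gamma)|c/2|^{p-2}a_i^2.$$
Now (4.2) follows from Jensen's inequality and the equivalence of norms on $\mathbb R^\Theta$. If instead some $|c_i|<|c|/2$, strict convexity and compactness give $\int|c_i|^p\,d\nu\ge(\nu(\Theta)+\kappa_1)|c|^p$, where $\kappa_1>0$ depends only on $\nu$ and $p$. In this case (4.2) follows from (4.1) and the inequality $|c|^{p-2}\|a\|^2\le|c|^p+\|a\|^p$.

Since $\gamma\vartheta^{-p}>1$, there is $C$ such that, for all real $s$ and $t$,
$$\psi(s,t)\le|t|^p+\gamma\vartheta^{-p}|s|^p+C|t|^{p-2}s^2 .$$
Indeed, this is clear when $|t|/|s|$ is small, and otherwise follows from Taylor's formula. By the symmetry of $\eta$,
$$\|b+c\eta\|^p\le\nu(\Theta)|c|^p+\gamma\|a\|^p+C'|c|^{p-2}\|a\|^2\int_0^1|\eta|^{p-2},$$
with $C'$ independent of $\eta$. Take $|\eta|=\delta$ outside a set of measure $\delta$. Then $\int|\eta|^{p-2}\le\delta^{p-2}+\delta^{2/p}$. For small $\delta$, comparison with (4.2) gives $\|b+c\eta\|\le\|f\|$. □

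*Proof of Theorem 4.1.*

**Step 1. The couplings.** Start with $L_1=1$. Given $L_1,\dots,L_n$, put
$$\theta_n=\big(1-e^{-p(1+L_n)}\big)^{1/(3p)},\qquad\varepsilon_n=\tfrac12(1-\theta_n)^{1/p},$$
$$K_1=|\log\varepsilon_1|,\qquad K_n=K_{n-1}+1+L_n+|\log(\varepsilon_n\theta_n)|\quad(n\ge2).$$
Choose $L_{n+1}\ge\max\{L_n,\,4(K_n+1)\}$ so large that, with
$$g_n(\omega,l)=1+L_n\phi_n(\omega,l/L_{n+1}),\qquad r_n=\frac{(1-e^{-pg_n})^{1/p}}{\theta_n\theta_{n+1}},$$
we have $|\partial_lr_n|\le\varepsilon_n(1-\theta_n)/2$. This is possible because $\theta_{n+1}\ge\theta_n$ and $g_n\ge1$, so that $\partial_lr_n=O(1/L_{n+1})$. Also $0\le r_n\le\theta_n$.

Let $G_n$ be the mapping of Lemma 4.3 for $\Omega_n,\theta_n,r_n$. It acts on $L_p(\Theta_n)$, where $\Theta_n$ is $\Omega_n$ together with one extra point of mass 1. Apply Lemma 4.4 to $\sqrt{\theta_{n+1}}\,G_n$, obtaining $\hat G_n,\xi,\eta_n$. For $n=0$, apply it to the zero mapping, with $\Theta_0$ a single point of mass 1.

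Put $W_0=\{0\}$, $W_n=L_p(\Omega^n\times[0,1])$ for $n\ge1$, and
$$F_n=W_n\oplus_pW_{n+1}=L_p\big(\Omega^{n+1};\,L_p(\Theta_n\times[0,1])\big),\qquad n\ge0.$$
Acting at each point of $\Omega^{n+1}$, $\hat G_n$ becomes a nonexpansive mapping of $F_n$.

**Step 2. The operator.** Put $\tau_0=1$ and $\tau_n=-\frac12\log\theta_{n+1}$ for $n\ge1$. Let $E$ be the $l_p$-sum of the spaces $L_p([0,\tau_n];F_n)$, $n\ge0$. It is a separable nonatomic $L_p$-space, hence is isometric to $L_p[0,1]$.

Write the components of $y\in E$ as $y_n=(\beta_n,\alpha_{n+1})$, according to $F_n=W_n\oplus_pW_{n+1}$. When they belong to $W^{1,p}$, put
$$B_ny=\big(\alpha_n(\tau_{n-1}),\ \beta_{n+1}(\tau_{n+1})\big)\in F_n,$$
the first entry being $0$ for $n=0$. The final value of each $\alpha_k$ and each $\beta_k$, $k\ge1$, occurs in exactly one $B_n$.

Let $D(M)$ consist of those $y$ with finitely many nonzero components, all in $W^{1,p}$, such that
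$$y_n(0)=\hat G_n(B_ny),\qquad n\ge0.\tag{4.3}$$
Set $My=y'$. Since $\hat G_n0=0$, condition (4.3) holds when all boundary values vanish. Hence $D(M)$ is dense. We shall use the identity
$$p\int_0^\tau\langle f',j(f)\rangle=\|f(\tau)\|^p-\|f(0)\|^p,\qquad f\in W^{1,p}.\tag{4.4}$$

**Step 3. Proof of (1).** Let $M_k$ be differentiation on all $y\in E$ with $y'\in E$ that satisfy (4.3) for $n\le k$ and $y_n(0)=0$ for $n>k$. Every finite subset of $M$ lies in some $M_k$. By (4.4), for $x,y\in D(M_k)$,
$$p\langle y'-x',j(y-x)\rangle\ge\sum_{n\le k}\Big(\|B_ny-B_nx\|^p-\|\hat G_nB_ny-\hat G_nB_nx\|^p\Big)\ge0.$$
To solve $y+ty'=f$, use variation of constants on each interval. The boundary conditions become a fixed point equation for $(y_0(0),\dots,y_k(0))$, with Lipschitz constant at most $\max_{n\le k}e^{-\tau_n/t}<1$. For $n>k$ we have $\|y_n\|\le\|f_n\|$, so the solution lies in $D(M_k)$. Thus $M_k$ is m-accretive.

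**Step 4. An added point solves the differential equation.** Let $z_0$ be the constant function $(1-e^{-1})^{-1}$, and let $z_n=0$ for $n\ge1$. Suppose that (2) fails. Then, for some $y$ and $u=z-y$,
$$\langle u-x',j(y-x)\rangle\ge0,\qquad x\in D(M).\tag{4.5}$$
Fix $n$, $f\in F_n$ and $\varphi\in C_c^1(0,\tau_n)$. Put $v=\varphi f$, and take $x=Rv$, supported in the $n$-th component. By (4.4), $\int\langle v',j(v)\rangle=0$. Moreover $j:L_p\to L_{p/(p-1)}$ is continuously differentiable, since $p>2$. Dividing (4.5) by $R^{p-1}$ and letting $R\to\infty$ therefore gives
$$\int_0^{\tau_n}\Big(\langle u_n,j(v)\rangle+\langle y_n,(j(v))'\rangle\Big)\le0.$$
Replacing $v$ by $-v$ gives equality.

Here $j(v)=j(\varphi)j(f)$, and $j(f)$ ranges over $F_n^*$. Every $\chi\in C_c^\infty(0,\tau_n)$ is a difference $j(\varphi_1)-j(\varphi_0)$ of admissible functions. Indeed, take $\varphi_0\ge0$ with $\varphi_0^{p-1}>\|\chi\|_\infty$ on the support of $\chi$, and $\varphi_1=(\chi+\varphi_0^{p-1})^{1/(p-1)}$. It follows that $y_n\in W^{1,p}$ and $y_n'=u_n=z_n-y_n$.

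**Step 5. It satisfies the boundary conditions.** Fix $n\ge0$ and put $d=y_n(0)-\hat G_n(B_ny)$. For $R\in\mathbb R$, let $x$ have affine components with
$$B_nx=B_ny+R\xi,\qquad x_n(0)=\hat G_n(B_ny)+R\eta_n,$$
and with all other initial and final values equal to zero. By Lemma 4.4, $x\in D(M)$. By (4.4) and (4.5),
$$\|d-R\eta_n\|^p\le\|R\xi\|^p+C,$$
where $C$ does not depend on $R$. Average this over $\pm R$, and use $\|\xi\|=\|\eta_n\|$ and (4.1). We obtain
$$|R|^{p-2}\int|\eta_n|^{p-2}d^2\le C .$$
Since $p>2$ and $\eta_n\ne0$ a.e., we conclude that $d=0$. So $y$ satisfies (4.3) for every $n$.

**Step 6. The contradiction.** For $n\ge1$, define functions on $\Omega^n$ by
$$a_n=\overline{\alpha_n(\tau_{n-1})},\qquad b_n=\overline{\beta_n(\tau_n)}.$$
By Step 4, $y_0(1)=e^{-1}y_0(0)+1$, and $y_n(\tau_n)=\sqrt{\theta_{n+1}}\,y_n(0)$ for $n\ge1$. Step 5 and Lemma 4.4 then give $a_1=1$ and $(b_n,a_{n+1})=\theta_{n+1}G_n(a_n,b_{n+1})$. That is, almost surely,
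$$b_n=\theta_{n+1}r_n(\omega_n,\log c_n)\,a_n,\qquad a_{n+1}=\theta_{n+1}c_n,\qquad c_n^p=|b_{n+1}|^p+\varepsilon_n^p\|a_n\|_{L_p(\Omega_n)}^p .$$
Here $c_n$ is a function on $\Omega^{n+1}$. By induction, $a_n>0$ and $c_n>0$.

Write $\gamma_{n+1}=g_{n+1}(\omega_{n+1},\log c_{n+1})$. The first two equations give $b_{n+1}=(1-e^{-p\gamma_{n+1}})^{1/p}c_n$. Substituting this in the third gives
$$\log c_n=\log\big(\varepsilon_n\|a_n\|_{L_p(\Omega_n)}\big)+\gamma_{n+1}.\tag{4.6}$$
Since $1\le\gamma_{n+1}\le1+L_{n+1}$, induction using (4.6) yields $|\log(\varepsilon_na_n)|\le K_n$. In particular, the first term on the right of (4.6) has absolute value at most $K_n$.

Finally, put $X_{n+1}=(\log c_n)/L_{n+1}$, a function on $\Omega^{n+1}$. By (4.6) and the definition of $g_{n+1}$,
$$|X_{n+1}-\phi_{n+1}(\omega_{n+1},X_{n+2})|\le\frac{K_n+1}{L_{n+1}}\le\frac14,\qquad n\ge1.$$
This contradicts Lemma 4.2. □

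**Corollary 4.5.** *Let $2<p<\infty$, and let $\mu$ be a $\sigma$-finite measure with $L_p(\mu)$ separable. Every network accretive operator in $L_p(\mu)$ has an m-accretive extension in $L_p(\mu)$ if and only if $\mu$ is purely atomic.*

*Proof.* The atomic case follows from Theorem 3.2. Otherwise $L_p(\mu)$ is isometric to $L_p[0,1]\oplus_pY$, where $Y$ is the atomic part. Place $M$ and $z$ from Theorem 4.1 in the first summand. An m-accretive extension would provide $(y,\tilde y)$ such that
$$\langle z-y-Mx,j(y-x)\rangle\ge\|\tilde y\|^p,\qquad x\in D(M).$$
This contradicts Theorem 4.1(2). □

## 5. Sensitivity analysis of generalized solutions

Without a range condition, problem (2.1) may be unsolvable simply because the graph of $M$ is too small. We call $x$ a *generalized solution* if $M\cup\{(g,-f)\}$ is network accretive for some $(g,f)\in P(x,\lambda)$. Let $S(\lambda)$ be the set of these points. For m-accretive $M$ they are the ordinary solutions. For monotone $M$ in Hilbert space they are the solutions in the sense of Minty.

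**Theorem 5.1.** *Let $M$ be network accretive. Assume either that $E$ is reflexive with property $(m_p)$, or that $E=L_p(\mu)$ and the range of $M$ is order bounded. Let $P$ have nonempty closed values. Suppose there are $\rho>0$, $L\ge0$ and $0\le\theta<1$ such that, for all $x,\bar x,\lambda,\bar\lambda$ and $(g,f)\in P(x,\lambda)$, some $(\bar g,\bar f)\in P(\bar x,\bar\lambda)$ satisfies*
$$\|(x-g)-(\bar x-\bar g)\|+\|(g-\rho f)-(\bar g-\rho\bar f)\|\le\theta\|x-\bar x\|+L\,d(\lambda,\bar\lambda).\tag{5.1}$$
*Then*

(1) *$S(\lambda)$ is nonempty, and is the union of the solution sets of (2.1) over all m-accretive extensions of $M$ in $E$;*

(2) *in the Hausdorff distance $H$,*
$$H(S(\lambda),S(\bar\lambda))\le\frac{L}{1-\theta}\,d(\lambda,\bar\lambda).$$

*Proof.* The description of $S(\lambda)$ follows by applying Theorem 3.2 or Theorem 3.4 to $M\cup\{(g,-f)\}$. The same theorems provide an m-accretive extension $M'$ of $M$. Put $R=(I+\rho M')^{-1}$.

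We use the iteration of Nadler[15] and Lim[11]. Starting from $x_0$ and $(g_0,f_0)\in P(x_0,\lambda)$, put
$$x_{k+1}=x_k-g_k+R(g_k-\rho f_k),$$
and choose $(g_{k+1},f_{k+1})\in P(x_{k+1},\lambda)$ by (5.1). Then $\|x_{k+2}-x_{k+1}\|\le\theta\|x_{k+1}-x_k\|$. By (5.1), the triples $(x_k,g_k,f_k)$ converge to some $(x,g,f)$, and
$$\|x-x_0\|\le\frac{\|x_1-x_0\|}{1-\theta}.$$
Condition (5.1) and closedness give $(g,f)\in P(x,\lambda)$. Also $g=R(g-\rho f)$, so $0\in M'(g)+f$. This proves (1).

If $x_0\in S(\bar\lambda)$, choose $M'$ so that $x_0$ solves the corresponding problem at $\bar\lambda$. By (5.1), we can choose $(g_0,f_0)\in P(x_0,\lambda)$ with $\|x_1-x_0\|\le L\,d(\lambda,\bar\lambda)$. The estimate above, together with the symmetric one, proves (2). □

The hypothesis on $E$ and the range of $M$ cannot be omitted. Take $\Lambda=E=L_p[0,1]$ with $2<p<\infty$, the operator $M$ of Theorem 4.1, and $P(x,\lambda)=\{(x,x-\lambda)\}$. Then (5.1) holds with $\rho=L=1$ and $\theta=0$, but $S(z)$ is empty.
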